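\documentclass[11pt, a4paper]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{{\rm E}}
\newcommand{\AICc}{{\rm AICc}}
\newcommand{\MAICc}{{\rm MAICc}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the inadmissibility of\\ the corrected Akaike information criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matsuda proved that, in multivariate linear regression with unknown covariance, the corrected Akaike information criterion is an inadmissible estimator of the realized Kullback--Leibler discrepancy.
We give a short proof of this theorem.
One integration by parts along a line reduces the problem to the case of known covariance, up to a term of favorable sign, so that no formula for matrix moments of the Wishart distribution has to be quoted.
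The proof also gives a wider range for the correction constant under a weaker condition on the dimensions.
\end{abstract}

\section{Introduction}

Let $Y \in \mathbb{R}^{n \times q}$ follow the multivariate linear regression model
\begin{align}
	Y \sim {\rm N}_{n,q}(XB, I_n, \Sigma), \label{model}
\end{align}
where $X \in \mathbb{R}^{n \times p}$ is a known matrix of rank $p$, and both $B \in \mathbb{R}^{p \times q}$ and $\Sigma \succ O$ are unknown.
Throughout, we put
\begin{align*}
	m = n-p, \qquad k = n-p-q-1, \qquad r = p-2q-2,
\end{align*}
and assume $k>0$.
Maximizing the likelihood gives $\hat{B}=(X^{\top}X)^{-1}X^{\top}Y$ and $\hat{\Sigma}=(Y-X\hat{B})^{\top}(Y-X\hat{B})/n$.
The fitted distribution has Kullback--Leibler discrepancy
\begin{align}
	d = nq\log(2\pi) + n\log\det\hat{\Sigma} + n\tr(\hat{\Sigma}^{-1}\Sigma) + \tr(\hat{\Sigma}^{-1}(\hat{B}-B)^{\top}X^{\top}X(\hat{B}-B)). \label{disc}
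\end{align}

The information criterion of \cite{Akaike} estimates $\E[d]$ with a bias, which \cite{Sugiura}, \cite{Hurvich} and \cite{Bedrick} removed.
Their corrected criterion is
\begin{align}
	\AICc = nq\log(2\pi) + n\log\det\hat{\Sigma} + \frac{nq(n+p)}{k}, \label{aicc}
\end{align}
and no unbiased estimator of $\E[d]$ has smaller variance \citep{Davies}.
\cite{Matsuda} took the random variable $d$ as the target and showed that AICc is then dominated by
\begin{align}
	\MAICc = \AICc - c\tr(\hat{\Sigma}(\hat{B}^{\top}X^{\top}X\hat{B})^{-1}) \label{maicc}
\end{align}
for suitable $c>0$.
His proof, the only one we know of, evaluates the risk difference exactly.
It applies Stein's identity to $\hat{B}$ twice while $\hat{\Sigma}$ and $\hat{\Sigma}^{-1}$ are both present, and integrates these out afterwards.
This takes three lemmas on matrix derivatives, a long lemma on a mixed expectation, and quoted formulas for the Wishart moments $\E[\tr(AS)\tr(A'S)]$, $\E[\tr(S^{-1})S]$ and $\E[SAS^{-1}]$.

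In this note, we integrate out $\hat{\Sigma}$ first.
After standardization, the last two terms of \eqref{disc} merge into one trace $n\tr(CW^{-1})$, where $W$ is a Wishart matrix and $C \succ O$ is independent of $W$.
Since $\tr(CW^{-1})$ is the derivative of $\log\det W$ in the direction $C$, one integration by parts in that direction removes it.
The new term that appears has a favorable sign, because the trace in \eqref{maicc} increases with $W$, and so it need not be evaluated.
What is left is the Gaussian inequality that one needs anyway for known $\Sigma$.

Section~\ref{sec:loss} recalls the framework and Matsuda's theorem.
Section~\ref{sec:main} proves a slightly stronger theorem, and Section~\ref{sec:concl} concludes.
The three short lemmas that we use are proved in the Appendix.

\section{Loss estimation framework}\label{sec:loss}

\subsection{General setting}

A loss estimator is a statistic $\lambda(Y)$ whose target is a realized loss, here $d$, and whose error is measured by $(\lambda-d)^2$.
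The subject is surveyed by \cite{Fourdrinier}.
We say that $\lambda_1$ dominates $\lambda_2$, and call $\lambda_2$ inadmissible, if the risk difference
\begin{align*}
	\E[(\lambda_1-d)^2-(\lambda_2-d)^2]
\end{align*}
is nonpositive for all $(B,\Sigma)$ and negative for some.
For estimators with finite mean squared errors, this is the usual comparison of those errors.
We return to their finiteness after Theorem~\ref{th_main}.

\subsection{Existing results}

\cite{Johnstone} improved the unbiased estimator of $\|y-\theta\|^2$, for $y \sim {\rm N}_p(\theta,I_p)$ with $p \geq 5$, by subtracting a multiple of $\|y\|^{-2}$.
His method is to apply the identity of \cite{Stein} twice, which brings in the Laplacian of the correction.
Unknown variance was treated by \cite{Wan} and \citet[Section~3]{Fourdrinier}, and a mean matrix by \cite{MS}.
For AICc, the known result is the following.\footnote{Statement numbers for \cite{Matsuda} refer to the arXiv version. Formula \eqref{aicc} is the exactly unbiased form of AICc, which is the one used in the proof of Theorem~4.1 there.}

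\begin{proposition}\citep[Theorem~4.1]{Matsuda}\label{prop_matsuda}
	Suppose that $k>0$ and that
	\begin{align*}
		\bar{c} = \frac{4n^2}{m(mq+2)}\left(r-\frac{q^2+q-2}{k}\right)
	\end{align*}
	is positive.
	Then, for every $c \in (0,\bar{c}]$, MAICc dominates AICc as an estimator of $d$.
\end{proposition}

\section{Inadmissibility of the corrected AIC}\label{sec:main}

\begin{theorem}\label{th_main}
	In the model \eqref{model}, suppose that $k>0$ and $r>0$, and let
	\begin{align*}
		c^* = \frac{4n^2 r}{k(mq+2)}.
	\end{align*}
	Then, for every $c \in (0,c^*]$ and every $(B,\Sigma)$,
	\begin{align*}
		-\infty < \E[(\MAICc-d)^2-(\AICc-d)^2] < 0.
	\end{align*}
	Thus MAICc dominates AICc, and AICc is inadmissible as an estimator of $d$.
\end{theorem}

\begin{proof}
	We standardize as in \cite{Matsuda}.
	The matrices
	\begin{align*}
		Z = (X^{\top}X)^{1/2}\hat{B}\Sigma^{-1/2} \sim {\rm N}_{p,q}(\E[Z],I_p,I_q), \qquad W = n\Sigma^{-1/2}\hat{\Sigma}\Sigma^{-1/2} \sim W_q(m,I_q)
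	\end{align*}
	are independent \citep[Chapter~8]{Anderson}.
	Put
	\begin{align*}
		U = Z-\E[Z], \qquad A = (Z^{\top}Z)^{-1}, \qquad C = nI_q+U^{\top}U,
	\end{align*}
	so that $\tr C = nq+\|U\|^2$, where $\|\cdot\|$ is the Frobenius norm.
	By \eqref{disc}--\eqref{maicc}, we have $\AICc-\MAICc = cT/n$ and $d-\AICc = nD$, where
	\begin{align*}
		T = \tr(AW), \qquad D = \tr(CW^{-1})-\frac{q(n+p)}{k}.
	\end{align*}
	Hence
	\begin{align}
		(\MAICc-d)^2-(\AICc-d)^2 = \frac{c^2}{n^2}T^2+2cTD. \label{diff}
	\end{align}

	Given $Z$, the matrices $A$ and $C$ are fixed and positive definite.
	Lemma~\ref{lem_wishart} therefore gives $\E[T^2 \mid Z] \leq m(mq+2)\tr(A^2)$ and
	\begin{align*}
		\E[TD \mid Z] < \frac{\tr C-q(n+p)}{k}\,\E[T \mid Z] = \frac{m}{k}(\|U\|^2-pq)\tr A.
	\end{align*}
	Now average over $Z$.
	By Lemma~\ref{lem_normal}, both $\tr(A^2)$ and $\tr A \tr C$ are integrable, and then so are $T^2$ and $T\tr(CW^{-1})$ by Lemma~\ref{lem_wishart}.
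	Thus \eqref{diff} is integrable, and the inequality in Lemma~\ref{lem_normal} yields
	\begin{align*}
		\E\left[\frac{c^2}{n^2}T^2+2cTD\right] < cm\left(\frac{c(mq+2)}{n^2}-\frac{4r}{k}\right)\E[\tr(A^2)].
	\end{align*}
	The right-hand side is nonpositive for $0<c \leq c^*$.
\end{proof}

Theorem~\ref{th_main} contains Proposition~\ref{prop_matsuda}.
Indeed, since $q^2+q-2 \geq 0$, the condition $\bar{c}>0$ implies $r>0$, and
\begin{align*}
	\bar{c} \leq \frac{k}{m}\,c^* < c^*.
\end{align*}
For example, $c^*=1.25\,\bar{c}$ when $(n,p,q)=(30,10,2)$.
When $(n,p,q)=(14,7,2)$, we have $\bar{c}=0$, but Theorem~\ref{th_main} still applies.

Note that the two mean squared errors are finite exactly when $k \geq 3$.
This follows from the integrability of \eqref{diff}, the bounds
\begin{align*}
	n\tr(W^{-1}) \leq \tr(CW^{-1}) \leq (n+\|U\|^2)\tr(W^{-1}),
\end{align*}
and the standard fact that $1/(W^{-1})_{jj} \sim \chi^2_{k+2}$.
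So for $k \geq 3$, MAICc has strictly smaller mean squared error than AICc at every $(B,\Sigma)$.
For $k \in \{1,2\}$ both errors are infinite, and a strict improvement, in Proposition~\ref{prop_matsuda} as in Theorem~\ref{th_main}, can only refer to the risk difference of Section~\ref{sec:loss}.
That is also the quantity computed in the original proof.

For one response, with the scalar notation $\hat{\beta}=\hat{B}$ and $\hat{\sigma}^2=\hat{\Sigma}$, the theorem takes the following form.

\begin{corollary}
	Let $q=1$, $p \geq 5$ and $n \geq p+3$.
	Then $\AICc-c\hat{\sigma}^2\|X\hat{\beta}\|^{-2}$ dominates AICc as an estimator of $d$ whenever
	\begin{align*}
		0 < c \leq \frac{4n^2(p-4)}{(n-p)^2-4}.
	\end{align*}
\end{corollary}

\section{Conclusion}\label{sec:concl}

We derived the inadmissibility of AICc by integrating by parts first against the Wishart density and then against the normal density.
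The dimension condition is $p \geq 2q+3$ for every $n$ at which AICc is defined, which is the condition that \citet[Theorem~3.1]{Matsuda} obtained for known covariance.
We do not claim that $c^*$ is the largest possible constant.
Keeping the term $2\tr(AC)$ in \eqref{haff} below would be a natural way to look for a larger one.

\appendix

\section{Matrix derivative formula}

The case $\delta=0$ of the next bound appears in the proof of Theorem~2.1 of \cite{Matsuda}.
Adding $\delta I_q$ to remove a singularity is a familiar device; see \citet[Section~2.3]{Fourdrinier} for vectors and \cite{MK} for matrices.
We write $\Delta=\sum_{i,j}\partial^2/\partial Z_{ij}^2$.

\begin{lemma}\label{lem_laplace}
	For $\delta>0$ and $Z \in \mathbb{R}^{p \times q}$, let $A_\delta=(Z^{\top}Z+\delta I_q)^{-1}$.
	Then
	\begin{align*}
		\Delta\tr A_\delta \leq -2r\tr(A_\delta^2).
	\end{align*}
\end{lemma}

\begin{proof}
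	Write $A$ for $A_\delta$, $z_i^{\top}$ for the $i$-th row of $Z$, and $e_j$ for the $j$-th unit vector of $\mathbb{R}^q$.
	The first and second derivatives of $A^{-1}$ in $Z_{ij}$ are $H=z_ie_j^{\top}+e_jz_i^{\top}$ and $2e_je_j^{\top}$.
	Using $\partial A/\partial Z_{ij}=-AHA$ twice, we get
	\begin{align*}
		\frac{1}{2}\frac{\partial^2 \tr A}{\partial Z_{ij}^2}
		&= \tr(A^2HAH)-(A^2)_{jj} \\
		&= 2(Az_i)_j(A^2z_i)_j + (z_i^{\top}A^2z_i)A_{jj} + (z_i^{\top}Az_i)(A^2)_{jj} - (A^2)_{jj}.
	\end{align*}
	Sum over $j$ and then over $i$.
	Since $\sum_i z_i^{\top}A^{s+1}z_i = \tr(A^{s+1}Z^{\top}Z) \leq \tr(A^s)$ for $s=0,1,2$,
	\begin{align*}
		\frac{1}{2}\Delta\tr A \leq 2\tr(A^2)+(\tr A)^2+q\tr(A^2)-p\tr(A^2).
	\end{align*}
	Finally, $(\tr A)^2 \leq q\tr(A^2)$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{Expectation formulas}

The first lemma follows the method of \cite{Johnstone}.
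Its inequality also underlies the results of \cite{Matsuda} for known covariance.
In the proof below, the inequality itself supplies the integrability.

\begin{lemma}\label{lem_normal}
	Let $r>0$, $Z \sim {\rm N}_{p,q}(M,I_p,I_q)$, $U=Z-M$ and $A=(Z^{\top}Z)^{-1}$.
	Then $\tr A$, $\|U\|^2\tr A$ and $\tr(A^2)$ are integrable, and
	\begin{align*}
		\E[(\|U\|^2-pq)\tr A] \leq -2r\,\E[\tr(A^2)].
	\end{align*}
\end{lemma}

\begin{proof}
	The density $\phi$ of $Z$ satisfies $\Delta\phi=(\|U\|^2-pq)\phi$.
	Since $O \prec A_\delta \preceq \delta^{-1}I_q$, the smooth function $\tr A_\delta$ and its derivatives grow at most polynomially.
	Integrating by parts twice gives $\E[(\|U\|^2-pq)\tr A_\delta]=\E[\Delta\tr A_\delta]$, so by Lemma~\ref{lem_laplace},
	\begin{align}
		\E[\|U\|^2\tr A_\delta]+2r\,\E[\tr(A_\delta^2)] \leq pq\,\E[\tr A_\delta]. \label{reg}
	\end{align}
	As $\E[\tr(A_\delta^2)] \geq (\E[\tr A_\delta])^2/q$, this forces $\E[\tr A_\delta] \leq pq^2/(2r)$.
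	Let $\delta \downarrow 0$ and apply monotone convergence to each term of \eqref{reg}.
\end{proof}

The second lemma rests on \eqref{haff}, a special case of the Stein--Haff identity \citep{Haff}.
Because the direction $C$ is positive definite, calculus in one variable suffices to prove it.

\begin{lemma}\label{lem_wishart}
	Let $W \sim W_q(m,I_q)$ with $k=m-q-1>0$, let $A,C \succ O$ be fixed, and put $T=\tr(AW)$.
	Then
	\begin{align*}
		\E[T]=m\tr A, \qquad \E[T^2] \leq m(mq+2)\tr(A^2), \qquad \E[T\tr(CW^{-1})] < \frac{\tr C}{k}\,\E[T].
	\end{align*}
\end{lemma}

\begin{proof}
	By orthogonal invariance, $T$ is distributed as $\sum_j a_jW_{jj}$, where the $a_j$ are the eigenvalues of $A$ and the $W_{jj}$ are independent $\chi^2_m$ variables.
	So $T$ has mean $m\tr A$ and variance $2m\tr(A^2)$.
	Together with $(\tr A)^2 \leq q\tr(A^2)$, this gives the first two claims.

	The density of $W$ on the positive definite matrices is $\psi(W) \propto (\det W)^{k/2}e^{-\tr W/2}$.
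	For any symmetric $V$, the matrix $W=V+tC$ is positive definite exactly on a half-line $t>t_0$.
	There,
	\begin{align*}
		2\frac{{\rm d}}{{\rm d}t}(T\psi) + (\tr C)\,T\psi = \{2\tr(AC)+kT\tr(CW^{-1})\}\psi.
	\end{align*}
	The function $T\psi$ tends to zero as $t \downarrow t_0$, because $\det W \to 0$ and $k>0$, and it decays exponentially as $t \to \infty$.
	Hence the derivative term disappears on integration over $t>t_0$.
	The other terms are nonnegative, so by Tonelli's theorem we may then integrate over $V$ in the hyperplane of symmetric matrices orthogonal to $C$.
	This gives
	\begin{align}
		(\tr C)\,\E[T] = 2\tr(AC)+k\,\E[T\tr(CW^{-1})]. \label{haff}
	\end{align}
	The third claim follows because $\tr(AC)>0$.
\end{proof}

\end{document}
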